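# Which Updating Rules Learn as Fast as Bayes' Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frick, Iijima, and Ishii rank the welfare costs of biases that give each signal a fixed, possibly wrong, weight. We study updating rules whose response to a signal may depend on the current belief, when signals are i.i.d. on a finite set. With two states, we construct an efficiency index for all rules, possibly random, that are monotone in the prior and responsive to evidence. Such a rule attains the Bayesian index if and only if every finite signal history moves every prior in the direction of the evidence. Its regret is then within a constant factor of Bayesian regret in each decision problem, whereas one violation makes regret exponentially larger in every non-trivial problem. For continuous deterministic rules, a related rigidity result holds with three states and balanced signals. Rigidity fails from four states on: under a rank condition, updating errors of at most a small multiple $\varepsilon$ of the fourth-largest probability raise regret by a factor $1+O(\varepsilon)$, uniformly over priors, decision problems, and sample sizes.

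## 1 Introduction

### 1.1 Motivation and Overview

Many documented departures from Bayesian updating depend on what the agent already believes. People read evidence as confirming their views, or anchor on their previous estimates (Benjamin, 2019). Their beliefs then depend on the order in which signals arrive. Which of these departures are costly, and which are harmless?

Frick, Iijima, and Ishii (2021, 2024), henceforth FII, answer this question for agents who apply Bayes' rule to misperceived likelihoods. With many signals, an efficiency index ranks such agents in all decision problems, and only those who raise every likelihood ratio to a common power match the Bayesian index. The analysis uses the fact that beliefs are a function of the empirical signal distribution, so it does not cover order effects.

This paper takes the updating rule itself as the primitive. With two states, we characterize the monotone rules that learn as fast as Bayes' rule. We then show that the cost of small updating errors can change abruptly between three states and four.

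**Illustrative example: Two kinds of conservatism.** A binary signal matches a binary state with probability 0.8. Agent 1 multiplies her odds by the square root of the likelihood ratio (Phillips and Edwards, 1966). Agent 2 moves halfway from her current belief to the Bayesian posterior (Epstein, Noor, and Sandroni, 2010). From a uniform prior, one favorable signal takes them to 0.67 and 0.65. Both react to every single signal in the right direction, and both eventually learn the state.

However, when agent 2 is nearly certain, a favorable signal multiplies her odds by about $8/5$ and an unfavorable one by about $2/5$. Three favorable and two unfavorable signals therefore lower her belief, although the evidence is positive. By our main theorem, this observation alone implies that her regret is exponentially larger than agent 1's, at every prior and in every non-trivial decision problem. The exponents are 0.223 for agent 1, as for a Bayesian, and 0.053 for agent 2.

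**Overview.** Section 3 considers two states and rules that are *monotone* (a higher prior gives a weakly higher posterior) and *responsive* (some history carries any belief past any threshold). Rules may be random and discontinuous. Theorem 1 extends FII's index and ranking to this class.

Theorem 2 is the main result. Such a rule attains the Bayesian index if and only if it always moves in the direction of the total evidence. A violation lowers the index by an amount bounded away from zero, whatever the rule does elsewhere. If log-likelihood ratios do not lie on a lattice, the efficient rules are exactly those that become Bayes' rule after a monotone relabeling of beliefs.

Section 4 allows more states and measures the worst-case ratio of the agent's regret to a Bayesian's. With at most three states and balanced signals, a continuous deterministic rule with dense orbits has a finite ratio if and only if a bounded relabeling makes it Bayesian (Theorem 3). With four or more states and a rank condition, arbitrary small errors are almost free, provided they shrink in proportion to the fourth-largest probability (Theorem 4). One and the same bias can be exponentially costly with three states and nearly costless with four (Proposition 2). The reason is that a driftless random walk is recurrent in one or two dimensions and transient in three.

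### 1.2 Related Literature

Theorems 1 and 2 contain Theorem 1 and Proposition 3 of FII (2021) as special cases. FII also observe, in their footnote 25, that the divisible rules of Cripps (2018) attain the Bayesian index. Our Corollary 1 supplies a converse with two states. Li and Liu (2026) rank misperceived likelihoods when the agent chooses when to stop. Moscarini and Smith (2002) and Mu, Pomatto, Strack, and Tamuz (2021) compare experiments for Bayesian agents.

Rabin and Schrag (1999) and Epstein, Noor, and Sandroni (2010) study the limit beliefs of particular belief-dependent rules. Whitmeyer (2023) singles out Bayes' rule through the static value of information. Easley, Kolumbus, and Tardos (2025) study how small errors affect a Bayesian's survival in a market.

The dimension threshold has precedents. Brown (1971) links admissibility of estimators to recurrence. Damanik, Hundertmark, Killip, and Simon (2003) show that every nonzero potential creates spectrum outside the free spectrum of a discrete Schrödinger operator in dimensions one and two, but not in higher dimensions. Our proofs adapt several classical devices: subinvariant functions (Vere-Jones, 1967), the cut construction in Hölder's theorem on ordered groups, the minimal-set argument of Gottschalk and Hedlund (1955), Littlewood–Offord symmetrization, and the iteration in Khasminskii's (1959) lemma.

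## 2 Setting

The state $\theta$ lies in a finite set $\Theta$ with at least two elements. Signals $x_1,x_2,\ldots$ lie in a finite set $X$ and are i.i.d. with law $\mu_\theta$ in state $\theta$. The $\mu_\theta$ are distinct and have full support.

We represent a full-support belief by $z\in\mathcal B:=\mathbb R^\Theta/\mathbb R\mathbf 1$, with probabilities $p_z(\theta)\propto e^{z_\theta}$ and norm $\|z\|:=\max_\theta z_\theta-\min_\theta z_\theta$. Let $\ell(x):=(\log\mu_\theta(x))_\theta$. The ***evidence*** in a history $h=(x_1,\ldots,x_T)$ is $\ell(h):=\sum_t\ell(x_t)$, and $\mu_\theta(h):=\prod_t\mu_\theta(x_t)$.

An ***updating rule*** is a Borel map $F$ that generates beliefs by
$$Z_0=z,\qquad Z_t=F(Z_{t-1},x_t,u_t).$$
The shocks $u_t$ are i.i.d. uniform on $[0,1]$ and independent of the state and signals. We write $F_h(z)$ for the random belief after history $h$, and $\mathbb P^z_\theta$ for the law of the process in state $\theta$. An unadorned $\mathbb P$ or $\mathbb E$ refers to the shocks alone. Bayes' rule is $z\mapsto z+\ell(x)$. The agent's ***error*** after $h$ is $F_h(z)-z-\ell(h)$.

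A ***decision problem*** is a finite set $A\subset\mathbb R^\Theta$ of acts. It is ***non-trivial*** if no act is optimal in every state. After $T$ signals the agent picks an act $a^*$ that maximizes expected payoff under $Z_T$, breaking ties arbitrarily. With true prior $p_z$, her ***regret*** is
$$R_T(F,z,A):=\sum_\theta p_z(\theta)\Big(\max_{a\in A}a_\theta-\mathbb E^z_\theta[a^*_\theta]\Big).$$
Lower regret is the same as higher objective welfare. We write $R^*_T(z,A)$ for the regret of Bayes' rule, which is the least possible.

Finally, let
$$\rho:=\min_{\alpha\in\Delta(\Theta)}\sum_x\prod_\theta\mu_\theta(x)^{\alpha_\theta}.$$
Call $\mu$ ***balanced*** if some minimizer $\alpha$ has full support. This always holds with two states. For balanced $\mu$, fix such an $\alpha$ and define the ***neutral distribution*** $\nu(x):=\rho^{-1}\prod_\theta\mu_\theta(x)^{\alpha_\theta}$. The first-order condition and the definition give
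$$\sum_x\nu(x)\ell(x)=0\ \text{ in }\mathcal B,\qquad \mu_\theta(h)=\rho^T\nu(h)\,e^{\ell_\theta(h)-\alpha\cdot\ell(h)}\quad(h\in X^T).\tag{1}$$

## 3 Welfare Rankings: Binary States

Let $\Theta=\{0,1\}$ and identify a belief with the log-odds of state 1. Thus $\mathcal B=\mathbb R$ and $\ell(x)=\log(\mu_1(x)/\mu_0(x))$.

**Assumption 1** (Monotonicity). $F(z,x,u)$ is nondecreasing in $z$.

**Assumption 2** (Responsiveness). For all $z,y$ there are histories $h,h'$ with $\mathbb P[F_h(z)\ge y]>0$ and $\mathbb P[F_{h'}(z)\le y]>0$.

**Remark 1.** FII's rules are $F(z,x,u)=z+\hat\ell(x)$. They satisfy both assumptions under FII's consistency condition. Assumption 2 excludes only rules that fail to learn: if it is violated, some threshold is never crossed from some prior, so regret does not vanish in a suitable two-act problem. ▲

### 3.1 Dynamic Ranking

**Definition 1.** The ***efficiency index*** of $F$ is $w(F):=\min\{w_0(F),w_1(F)\}$, where
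$$w_1(F):=\inf_{T\ge1}-\tfrac1T\log\mathbb P^0_1[Z_T\le0],\qquad w_0(F):=\inf_{T\ge1}-\tfrac1T\log\mathbb P^0_0[Z_T\ge0].$$

**Theorem 1.** *With two states and under Assumptions 1–2, for every prior $z$ and non-trivial problem $A$,*
$$\lim_{T\to\infty}-\tfrac1T\log R_T(F,z,A)=w(F).$$
*Hence, of two such rules, one with a strictly higher index yields strictly higher welfare at $(z,A)$ for all large $T$.*

Under FII's consistency condition their index is also the exponent of regret, so the two indices agree on their class. The index of Bayes' rule is the Chernoff (1952) information $C:=C(\mu_0,\mu_1):=-\log\rho$, and so $w(F)\le C$.

### 3.2 Efficient Rules

**Definition 2.** $F$ is ***directionally correct*** if, for every $z$ and every history $h$ with $\ell(h)\ne0$, almost surely $\ell(h)\,(F_h(z)-z)>0$.

The definition says nothing about how far beliefs move. Call $\mu$ ***non-lattice*** if the numbers $\ell(x)$ are not all integer multiples of one number.

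**Theorem 2.** *With two states and under Assumptions 1–2, the following are equivalent:*

1. *$w(F)=C$.*
2. *$\sup_T R_T(F,z,A)/R^*_T(z,A)<\infty$ for every prior $z$ and non-trivial $A$.*
3. *$F$ is directionally correct.*

*If $\mu$ is non-lattice, they are also equivalent to:*

4. *There is a nondecreasing $\psi:\mathbb R\to\mathbb R$ such that, for all $z$ and $x$, almost surely $\psi(F(z,x,u))=\psi(z)+\ell(x)$.*

*Moreover, for every $\mu$, every history $h$ with $\ell(h)\ne0$, and every $\eta>0$, there is $\kappa>0$ with the following property. Any rule satisfying Assumptions 1–2 that has $\mathbb P[\ell(h)(F_h(z)-z)\le0]\ge\eta$ at some $z$ has $w(F)\le C-\kappa$.*

The theorem has three implications for monotone, responsive rules. First, the regret ratio in a given problem is either bounded or exponential in $T$. No rule is only polynomially worse than Bayes' rule.

Second, a violation at one belief cannot be repaired by any behavior at other beliefs. An experimenter who finds one has established an efficiency loss without estimating the rest of the rule.

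Third, in the non-lattice case, noise and order effects are harmless only if they move beliefs within level sets of $\psi$.

For intuition, recall that a Bayesian's mistakes come mainly from samples that resemble $\nu$. Under $\nu$, evidence is a driftless random walk, which returns to its starting point again and again. Each return is a chance to repeat an error. Each repetition lets the agent be wrong on a history with stronger true evidence, and by (1) such a history is more likely by a constant factor. Recurrence makes returns almost costless, so these factors compound.

The difficulty is that the agent's own belief need not be recurrent, and errors at different beliefs could offset each other. The proof therefore does not track her belief. For each level of true evidence, it asks which starting belief would minimize a measure of her long-run loss. For an efficient rule, the minimized loss is a supermartingale along the neutral walk, and so it is constant along that walk. A directional violation would make the supermartingale inequality strict.

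Now suppose that the agent uses one deterministic rule $F(z,l)$ under all signal structures, where $l$ is the log-likelihood ratio of the signal.

**Corollary 1.** *With two states, let $F(z,l)$ be nondecreasing in $z$ and continuous in $l$. Its regret vanishes at the Bayesian exponential rate for all signal structures, priors, and non-trivial problems if and only if*
$$F(z,l)=\psi^{-1}(\psi(z)+l)$$
*for an increasing homeomorphism $\psi$ of $\mathbb R$.*

These are Cripps's (2018) divisible rules with an increasing distortion. He derives the form from an axiom on processing information in pieces. Here it follows from performance.

### 3.3 Examples

Let $d(z,x,u):=F(z,x,u)-z$, with $\underline d:=\inf_z d$ and $\overline d:=\sup_z d$.

**Proposition 1.** *With two states and under Assumptions 1–2, suppose $d$ is bounded and is either nonincreasing in $z$ for all $(x,u)$ or nondecreasing in $z$ for all $(x,u)$. Then*
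$$w_1(F)=-\log\inf_{s\ge0}\mathbb E_1[e^{-s\underline d}],\qquad w_0(F)=-\log\inf_{s\ge0}\mathbb E_0[e^{s\overline d}].$$

**Example 1** (Anchoring). The agent puts weight $\gamma\in(0,1)$ on her current probability $p$ of state 1 and the rest on the Bayesian posterior. With $L=e^{\ell(x)}$ and $D=pL+1-p$,
$$e^{d}=\frac{\gamma D+(1-\gamma)L}{\gamma D+1-\gamma}.$$
This is nonincreasing in $p$, so Proposition 1 gives
$$w_\theta(F)=C\big(\mu_\theta,\ \gamma\mu_\theta+(1-\gamma)\mu_{1-\theta}\big).$$
In the illustrative example, this is about 0.053. ▲

In the next two examples, a binary signal matches the state with probability $a>1/2$.

**Example 2** (Confirmation bias). As in Rabin and Schrag (1999), a signal that opposes the currently favored state is read as its opposite with probability $m<1$. Then $d$ is nondecreasing in $z$. With $b=a(1-m)$, the index is $-\log\big(2\sqrt{b(1-b)}\big)$ if $b>1/2$, and zero otherwise. ▲

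**Example 3** (Inattention at one belief). Beliefs lie on the Bayesian lattice through 0, and any other prior is first rounded down to it. The agent is Bayesian, except that at $z=0$ she ignores the signal with probability $m\in(0,1)$. Although she is exactly Bayesian at every other lattice point, Theorem 2 implies an exponential loss. Appendix A.5 shows that $w(F)=\log s$, where $s\in(1,1/\rho)$ solves
$$m(s-1)=(1-m)\sqrt{1-\rho^2s^2}.\tag{2}$$
Thus $C-w(F)\sim m^2(1/\rho-1)^2/2$ as $m\to0$. ▲

## 4 General States

With more states, beliefs are not totally ordered. We drop monotonicity and use a more demanding criterion, the ***regret ratio***
$$K(F):=\sup_{z,\,T,\,A\text{ non-trivial}}\frac{R_T(F,z,A)}{R^*_T(z,A)}.$$

### 4.1 At Most Three States

A deterministic rule has ***dense orbits*** if $\{F_h(z)\}_h$ is dense in $\mathcal B$ for every $z$. Bayes' rule has this property whenever the sums $\ell(h)$ are dense.

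**Theorem 3.** *Let $|\Theta|\le3$, let $\mu$ be balanced, and let $F$ be deterministic and continuous.*

1. *If $K(F)<\infty$, there is a prior from which the agent's error is bounded uniformly over all histories.*
2. *If $F$ has dense orbits, then $K(F)<\infty$ if and only if there is a continuous $\psi:\mathcal B\to\mathcal B$ with $\sup_z\|\psi(z)-z\|<\infty$ and $\psi(F(z,x))=\psi(z)+\ell(x)$ for all $z,x$.*

A bound on expected performance thus restricts beliefs after every history, however unlikely. As in Theorem 2, the relabeling $\psi$ need not be one-to-one.

### 4.2 Four or More States

**Assumption 3** (Rank). For every four-element $\Theta'\subseteq\Theta$, the differences $\ell(x)-\ell(x')$, restricted to $\Theta'$, span $\mathbb R^{\Theta'}/\mathbb R\mathbf 1$.

This holds for generic $\mu$ when $|X|\ge4$. Let $\pi(z)$ be the fourth-largest of the probabilities $p_z(\theta)$.

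**Theorem 4.** *Let $|\Theta|\ge4$ and suppose Assumption 3 holds. There are $\varepsilon_0,M>0$, depending only on $\mu$, such that if $\varepsilon\le\varepsilon_0$ and beliefs always satisfy*
$$\|Z_t-Z_{t-1}-\ell(x_t)\|\le\varepsilon\,\pi(Z_{t-1}),$$
*then $K(F)\le1+M\varepsilon$. The same bound holds if the updating errors depend on the entire past.*

These errors need not cancel or have any structure. The next result exhibits the threshold for a single bias, a small partisan push that operates while the agent is undecided.

**Proposition 2.** *Suppose $\mu$ is balanced and the differences $\ell(x)-\ell(x')$ span $\mathcal B$. Fix a nonzero $v\in\mathcal B$. There is $r>0$ such that the following holds for every continuous, compactly supported $b:\mathcal B\to[0,1]$ that equals 1 on $\{\|z\|\le r\}$, and all sufficiently small $\varepsilon>0$. The rule*
$$F(z,x)=z+\ell(x)+\varepsilon b(z)v$$
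*has unbounded errors from every prior, and:*

1. *If $|\Theta|\le3$, there is a non-trivial $A$ with $\limsup_T\frac1T\log\frac{R_T(F,z,A)}{R^*_T(z,A)}>0$ for every $z$.*
2. *If $|\Theta|\ge4$, then $K(F)\le1+O(\varepsilon)$.*

The hypotheses hold for any number of states if the signal names the true state with probability above $1/|\Theta|$ and is otherwise uniform over the remaining states. In particular, the first part of Theorem 3 is false for every $|\Theta|\ge4$.

## 5 Concluding Remarks

With two states, whether a monotone, responsive rule learns efficiently is an ordinal question. The size of belief movements is irrelevant, while their direction after sequences of mixed signals is decisive. The illustrative example shows that responses to single signals from a uniform prior can hide this distinction.

Our results for more states are less complete. Theorem 3 uses the uniform criterion $K$, and we do not claim an exponential loss for every three-state rule that fails it. Theorem 4 gives a sufficient condition only. We also leave open unbalanced three-state signal structures and signals that depend on the agent's actions.

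## A Proofs

Throughout, $S_t:=\ell(x_1)+\cdots+\ell(x_t)$.

### A.1 Preliminary Lemmas

**Lemma 1.** *With two states and under Assumptions 1–2:*

*(a) $w_1<\infty$, and $-\frac1T\log\mathbb P^z_1[Z_T\le y]\to w_1$ for all $z,y$.*

*(b) Some nonincreasing $V_1:\mathbb R\to(0,\infty)$ satisfies $\mathbb E^z_1[V_1(Z_1)]\le e^{-w_1}V_1(z)$ for all $z$.*

*(c) If $V>0$ is nonincreasing and $\mathbb E^z_1[V(Z_1)]\le rV(z)$ for all $z$, then $\mathbb P^z_1[Z_T\le z]\le r^T$ for all $z,T$.*

*The mirror-image statements hold in state 0, with $V_0$ nondecreasing.*

*Proof.* Let $f_T(z,y):=\mathbb P^z_1[Z_T\le y]$. It is nonincreasing in $z$, so the Markov property gives
$$f_{T+T'}(z,y)\ge f_T(z,z')\,f_{T'}(z',y).\tag{3}$$
If $f_1(0,0)=0$, monotonicity would keep the belief positive forever from prior 0, contradicting Assumption 2. Thus $f_T(0,0)$ is positive and supermultiplicative. Fekete's lemma gives (a) for $z=y=0$.

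By Assumption 2, every pair $(z,y)$ has some $k$ with $f_k(z,y)>0$. Applying (3) twice gives $f_{T+j}(z,y)\ge cf_T(0,0)$ and $f_{T+j'}(0,0)\ge cf_T(z,y)$, with $j,j'$ and $c>0$ independent of $T$. This proves (a).

For $s\in[1/2,e^{w_1})$, let $U_s(z):=\sum_{T\ge0}s^Tf_T(z,0)$. This function is finite, positive, and nonincreasing, and $s\,\mathbb E^z_1[U_s(Z_1)]\le U_s(z)$. Iterating gives $U_s(z)\ge s^kf_k(z,y)U_s(y)$. Hence, for each $z$, the ratio $U_s(z)/U_s(0)$ is bounded above and away from zero, uniformly in $s$. By Helly's selection theorem, the ratios converge pointwise along some sequence $s\uparrow e^{w_1}$. By Fatou's lemma, the limit satisfies (b).

Finally, $V(z)f_T(z,z)\le\mathbb E^z_1[V(Z_T)]\le r^TV(z)$, which is (c). □

We use the theorem of Chung and Fuchs (1951): a random walk in $\mathbb R$ or $\mathbb R^2$ with bounded, mean-zero steps almost surely returns infinitely often to every neighborhood of its starting point.

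**Lemma 2.** *Let $|\Theta|\le3$ and let $\mu$ be balanced. If $g:\mathcal B\to[0,\infty)$ is continuous and $\sum_x\nu(x)g(s+\ell(x))\le g(s)$ for all $s$, then $g(s+\ell(x))=g(s)$ for all $s,x$.*

*Proof.* Draw signals from $\nu$. The nonnegative supermartingale $g(s+S_t)$ converges almost surely. By (1), recurrence, and continuity, its limit is $g(s)$. On the positive-probability event $x_1=x$, the same argument shows that the limit is $g(s+\ell(x))$. □

Given $z$ and $A$, let $q^h_\theta:=p_z(\theta)\mu_\theta(h)$, and for $q\in\mathbb R^\Theta_{++}$ let
$$G(q):=\min_{a\in A}\sum_\theta q_\theta\big(\max_{a'\in A}a'_\theta-a_\theta\big).$$
The function $G$ is nondecreasing and homogeneous of degree one. It is positive if $A$ is non-trivial, and $R^*_T=\sum_{h\in X^T}G(q^h)$.

**Lemma 3.** $R_T(F,z,A)\le\sum_{h\in X^T}G(q^h)\,\mathbb E\big[e^{\|F_h(z)-z-\ell(h)\|}\big]$.

*Proof.* If the error after $h$ has norm $\delta$, the agent's belief is proportional to some $\hat q$ with $q^h\le\hat q\le e^\delta q^h$. Her act attains $G(\hat q)$, and its losses are nonnegative. So its $q^h$-weighted loss is at most $G(\hat q)\le e^\delta G(q^h)$. □

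### A.2 Proof of Theorem 1

Since $A$ is finite, there is $y>0$ such that only acts optimal in state 1 are chosen when $Z_T\ge y$, and only acts optimal in state 0 are chosen when $Z_T\le-y$. By non-triviality, these two sets of acts are disjoint. Hence, for some $c,c'>0$,
$$c\big(\mathbb P^z_1[Z_T\le-y]+\mathbb P^z_0[Z_T\ge y]\big)\le R_T\le c'\big(\mathbb P^z_1[Z_T\le y]+\mathbb P^z_0[Z_T\ge-y]\big).\tag{4}$$
By Lemma 1(a), both bounds have exponent $w(F)$. □

### A.3 Proof of Theorem 2

**The uniform loss, and $1\Rightarrow3$.** It suffices to prove the final assertion of the theorem. Exchanging the states if necessary, assume $\sigma:=\ell(h)>0$. Let $m$ be the length of $h$.

Suppose the assertion fails. Then there are rules $F^n$ and beliefs $z^n$ with
$$\mathbb P[F^n_h(z^n)\le z^n]\ge\eta,\qquad \varepsilon_n:=C-w(F^n)\to0.$$
Take $V^n_0,V^n_1$ from Lemma 1(b), each scaled to equal 1 at $z^n$. Define
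$$J_n(s,z):=e^{\alpha_0s}V^n_1(z)+e^{-\alpha_1s}V^n_0(z),\qquad g_n(s):=\inf_zJ_n(s,z).$$
By (1), $\nu(x)e^{\alpha_0\ell(x)}=\mu_1(x)/\rho$ and $\nu(x)e^{-\alpha_1\ell(x)}=\mu_0(x)/\rho$. Therefore
$$\sum_x\nu(x)\,\mathbb E\big[J_n(s+\ell(x),F^n_x(z))\big]\le e^{\varepsilon_n}J_n(s,z).\tag{5}$$
Monotonicity of the $V^n_\theta$ gives
$$J_n(s,z)\ge e^{\alpha_0s}\ \text{ if }z\le z^n,\qquad J_n(s,z)\ge e^{-\alpha_1s}\ \text{ if }z\ge z^n.\tag{6}$$

Thus $1\le g_n(0)\le2$, and $\log g_n$ is 1-Lipschitz. Along a subsequence, $g_n$ converges locally uniformly to a continuous $g$. By (5), $\sum_x\nu(x)g_n(s+\ell(x))\le e^{\varepsilon_n}g_n(s)$. Lemma 2 therefore applies to $g$ and gives $g(s+\ell(x))=g(s)$. Being continuous and periodic, $g$ is bounded by some $B$.

Fix $s$ with $e^{-\alpha_1s}>B+1$, and then an integer $k\ge1$ with $e^{\alpha_0(s+k\sigma)}\ge B+2$. Choose $y^n$ with $J_n(s,y^n)\le g_n(s)+1/n$. For large $n$, (6) forces $y^n<z^n$.

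Let $h^k$ be $h$ repeated $k$ times. Monotonicity and independence of the shocks give
$$\mathbb P[F^n_{h^k}(y^n)\le z^n]\ge\eta^k.$$
On this event, for large $n$, (6) yields
$$J_n(s+k\sigma,F^n_{h^k}(y^n))\ge B+2\ge g_n(s+k\sigma)+1.$$
Iterate (5) $km$ times. Use this bound on the event above, and $J_n\ge g_n$ everywhere else:
$$e^{km\varepsilon_n}\big(g_n(s)+1/n\big)\ge\sum_{h'\in X^{km}}\nu(h')\,g_n(s+\ell(h'))+(\nu(h)\eta)^k.$$
Letting $n\to\infty$ gives $g(s)\ge g(s)+(\nu(h)\eta)^k$, a contradiction.

**$3\Rightarrow2$.** Fix $z$, take $y$ from (4), and choose $h'$ with $\mathbb P[F_{h'}(y)\le z]>0$. If $\mathbb P[F_h(z)\le y]>0$, then monotonicity gives $\mathbb P[F_{hh'}(z)\le z]>0$. Directional correctness then implies $\ell(h)\le-\ell(h')$. Hence
$$\mathbb P^z_1[Z_T\le y]\le\sum_{h\in X^T:\ \ell(h)\le-\ell(h')}\mu_1(h)\le e^{|\ell(h')|}\sum_{h\in X^T}\min_\theta\mu_\theta(h).$$
State 0 is symmetric. Since $R^*_T\ge G(p_z)\sum_h\min_\theta\mu_\theta(h)$, the upper bound in (4) gives statement 2.

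**$2\Rightarrow1$** follows from Theorem 1 and $w(F)\le C$.

**$4\Rightarrow3$** holds because $\psi(F_h(z))=\psi(z)+\ell(h)$ almost surely and $\psi$ is nondecreasing.

**$3\Rightarrow4$.** The numbers $\ell(h)$ form an additive semigroup that has elements of both signs and lies in no lattice. It is therefore dense in $\mathbb R$. Let
$$\Sigma^+(z):=\{\ell(h):\mathbb P[F_h(z)\ge0]>0\},\qquad\Sigma^-(z):=\{\ell(h):\mathbb P[F_h(z)\le0]>0\}.$$
Both sets are nonempty by Assumption 2, and their union is dense.

We claim that $\sup\Sigma^-(z)\le\inf\Sigma^+(z)$. Otherwise there are $h,h'$ with $\ell(h)<\ell(h')$, $\mathbb P[F_h(z)\ge0]>0$, and $\mathbb P[F_{h'}(z)\le0]>0$. Choose $h''$ with $\ell(h''h)<0<\ell(h''h')$. If $\mathbb P[F_{h''}(0)\ge z]>0$, then $\mathbb P[F_{h''h}(0)\ge0]>0$. If not, then $\mathbb P[F_{h''h'}(0)\le0]>0$. Either conclusion contradicts statement 3.

By density, the supremum and the infimum are equal. Call their common value $-\psi(z)$. Since $\Sigma^+(z)$ grows with $z$, the function $\psi$ is nondecreasing.

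Fix $z$ and $x$. For each of the countably many $h$ with $\ell(x)+\ell(h)>-\psi(z)$, we have $F_{xh}(z)>0$ almost surely. By Fubini's theorem, for almost every $u$, all these $\ell(h)$ belong to $\Sigma^+(F(z,x,u))$. Density gives $\psi(F(z,x,u))\ge\psi(z)+\ell(x)$. The same argument with $\Sigma^-$ gives the reverse inequality. □

### A.4 Proof of Corollary 1

A rule of the stated form is monotone, responsive, and directionally correct, so Theorems 1–2 apply.

Conversely, suppose $F$ attains the Bayesian rate for every $\mu$. It is responsive by Remark 1, and hence directionally correct by Theorem 2. Any reals $l_1,\ldots,l_k$ occur together as log-likelihood ratios: give signal $i$ probabilities $\delta$ and $\delta e^{l_i}$ for small $\delta$, and put the remaining mass on two further signals. So $F$ is directionally correct on all finite sequences of reals.

The proof of $3\Rightarrow4$ now applies with $X=\mathbb R$, since countability is not needed without shocks. It gives a nondecreasing $\psi$ with $\psi(F(z,l))=\psi(z)+l$. The continuous map $l\mapsto F(0,l)$ is then strictly increasing and unbounded in both directions. Thus it is a homeomorphism, and $\psi-\psi(0)$ is its inverse. □

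### A.5 Proof of Proposition 1 and Details for Example 3

Consider state 1, as state 0 is symmetric. Lemma 1(c) with $V(z)=e^{-sz}$ shows that $w_1$ is at least the stated value.

For the reverse inequality, fix $T$ and send $z$ to the end of the line at which $d$ tends to $\underline d$. Since $d$ is bounded, $Z_T-z\to\sum_{t\le T}\underline d(x_t,u_t)$ pointwise. Lemma 1(b)–(c) and Fatou's lemma give
$$\mathbb P_1\Big[\sum_{t\le T}\underline d(x_t,u_t)<0\Big]\le e^{-w_1T}.$$
Assumption 2 implies $\mathbb P_1[\underline d<0]>0$. By Cramér's theorem (Dembo and Zeitouni, 2010, Section 2.2), the $T$th root of the left side therefore tends to $\inf_{s\ge0}\mathbb E_1[e^{-s\underline d}]$. □

In Example 3, $\rho=2\sqrt{a(1-a)}$. Index the lattice by $k\in\mathbb Z$ and consider state 1. The first return time to 0 has generating function
$$ms+(1-m)\big(1-\sqrt{1-\rho^2s^2}\big),$$
which equals 1 at the solution of (2). There $\sum_Ts^T\mathbb P^0_1[Z_T=0]=\infty$, so $w_1\le\log s$.

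Let $r_-<r_+<1$ be the roots of $ar+(1-a)/r=1/s$. Set $V(k)=r_-^k$ for $k\ge0$ and $V(k)=r_+^k$ for $k<0$, and extend $V$ by rounding down. Then $V$ is nonincreasing and $\mathbb E^z_1[V(Z_1)]=V(z)/s$, using (2) at $k=0$. Lemma 1(c) gives $w_1\ge\log s$. By symmetry on the lattice, $w_0=w_1$.

### A.6 Proof of Theorem 3

**Step 1: A moment bound.** Suppose $K:=K(F)<\infty$. For $y\in\mathcal B$, let
$$\varphi(y):=\sum_\theta\alpha_\theta e^{y_\theta-\alpha\cdot y}.$$
Then $\varphi\ge1$, with equality only at 0. Also, $\log\varphi$ is 1-Lipschitz and $\varphi(y)\to\infty$ as $\|y\|\to\infty$.

Define acts $a^y_\theta:=-\alpha_\theta e^{\alpha\cdot y-y_\theta}$. Under belief $z$, the expected payoff of $a^y$ is $-\varphi(z-y)\prod_\theta p_z(\theta)^{\alpha_\theta}$. So $a^z$ is uniquely optimal among these acts.

Fix $z$ and $T$. Let $A$ contain $a^y$ for every belief $y$ that the agent or the Bayesian can hold at date $T$. By (1), the agent's expected payoff is
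$$-\rho^T\prod_\theta p_z(\theta)^{\alpha_\theta}\sum_{h\in X^T}\nu(h)\,\varphi(z+\ell(h)-F_h(z)).$$
The Bayesian's payoff is the same expression with the sum replaced by 1. For each $\theta$, add to $A$ an act $a^y$ with $y$ a large multiple of the $\theta$th unit vector. This changes no choice and brings the full-information payoff arbitrarily close to 0. Hence
$$\sum_{h\in X^T}\nu(h)\,\varphi(z+\ell(h)-F_h(z))\le K\quad\text{for all }z,T.\tag{7}$$

**Step 2: Bounded errors.** Define
$$J(s,z):=\liminf_{T\to\infty}\sum_{h\in X^T}\nu(h)\,\varphi(s+\ell(h)-F_h(z)),\qquad g(s):=\inf_zJ(s,z).$$
By (7), $J(z,z)\le K$. Thus $1\le g\le K$, and $\log J(\cdot,z)$ and $\log g$ are 1-Lipschitz. Splitting off the first signal gives
$$J(s,z)\ge\sum_x\nu(x)\,J(s+\ell(x),F_x(z)).\tag{8}$$
So Lemma 2 applies to $g$, and $g(\ell(h))=g(0)$ for every $h$.

Choose $r$ such that $\varphi(y)>2K$ whenever $\|y\|>r$. By (7), the error has norm at most $r$ with $\nu$-probability at least $1/2$. Therefore $J(s,z)\ge\frac12\min_{\|y\|\le r}\varphi(s-z+y)$, and there is $B$ with
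$$J(s,z)\le K+1\ \Longrightarrow\ \|s-z\|\le B.\tag{9}$$

Take $z^n$ with $J(0,z^n)\to g(0)$. By (9), we may assume $z^n\to z^*$. Iterating (8) shows that $J(0,z^n)$ is at least the $\nu$-average of $J(\ell(h),F_h(z^n))$ over $h\in X^T$. Each of these terms is at least $g(0)$ and has positive weight, so each tends to $g(0)\le K$. By (9) and continuity,
$$\|F_h(z^*)-\ell(h)\|\le B\quad\text{for every }h.$$
This proves part 1.

**Step 3: The relabeling.** Suppose also that orbits are dense. Consider the nonempty closed subsets of $\{(z,s):\|z-s\|\le B\}$ that are mapped into themselves by every map $(z,s)\mapsto(F_x(z),s+\ell(x))$. The orbit closure of $(z^*,0)$ is one such set.

The projection of any such set on the first coordinate is closed and contains an orbit, so it equals $\mathcal B$. The fibers over 0 are thus nonempty and compact, and every chain of such sets has a nonempty intersection. By Zorn's lemma there is a minimal set $\Gamma$.

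Suppose $(z,s)$ and $(z,s+v)$ both lie in $\Gamma$. The set $\{(y,t)\in\Gamma:(y,t+v)\in\Gamma\}$ is nonempty, closed, and invariant, so it equals $\Gamma$. Then $(z,s+jv)\in\Gamma$ for all $j\ge0$, which forces $v=0$. Hence $\Gamma$ is the graph of a function $\psi$ with $\|\psi(z)-z\|\le B$. This function is continuous because it is locally bounded and has a closed graph. Invariance gives $\psi(F_x(z))=\psi(z)+\ell(x)$.

Conversely, any such $\psi$ bounds all errors by $2\sup_z\|\psi(z)-z\|$. Lemma 3 then gives $K(F)<\infty$. □

### A.7 Proof of Theorem 4

Let $m:=\min_{\theta,x}\mu_\theta(x)$. Call a distribution $Q$ on $X^T$ *regular* if it is exchangeable and $Q(h)\ge mQ(h')$ whenever $h$ and $h'$ differ at one date. Conditioning on an initial segment preserves regularity.

Fix $z$, $T$, and a non-trivial $A$. The distribution $Q(h):=G(q^h)/R^*_T$ is regular, because $G$ is monotone and homogeneous. Condition on the shocks, so that $Z_t$ is a function of $x_1,\ldots,x_t$. The error at date $T$ has norm at most $\varepsilon N$, where $N:=\sum_{t<T}\pi(Z_t)$. The proof of Lemma 3 allows dependence on the whole past, so it suffices to show that $\mathbb E_Q[e^{\varepsilon N}]\le1+M\varepsilon$.

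**Step 1: A transience bound.** We show that there is $M_0$, depending only on $\mu$, such that for all $T$, all regular $Q$, and all $y\in\mathcal B$,
$$\sum_{t=0}^T\mathbb E_Q[\pi(y+S_t)]\le M_0.\tag{10}$$

For a four-element set $\Theta'$, let $\|z\|_{\Theta'}:=\max_{\theta\in\Theta'}z_\theta-\min_{\theta\in\Theta'}z_\theta$. Considering the four most likely states shows that $\pi(z)\le\sum_{\Theta'}e^{-\|z\|_{\Theta'}}$. Fix $\Theta'$. By Assumption 3, there are signals $x^0,\ldots,x^3$ such that the vectors $v_j:=\ell(x^j)-\ell(x^0)$, $j=1,2,3$, form a basis of $\mathbb R^{\Theta'}/\mathbb R\mathbf 1$.

Fix $t$ and let $k:=\min\{t,T-t\}$. For $i\le k$, pair date $i$ with date $T+1-i$. Exactly one date of each pair contributes to $S_t$. Say that a pair has type $j$ if its signals are $x^0$ and $x^j$ in some order, and let $N_j$ count the pairs of type $j$.

Condition on which pairs have each type and on the signals at all other dates. By exchangeability, the orders within the typed pairs are independent and uniform. So $y+S_t=c+\sum_jb_jv_j$, where $c$ is fixed and the $b_j$ are independent $\mathrm{Bin}(N_j,1/2)$ variables. Each value of $b_j$ has probability at most $(1+N_j)^{-1/2}$. Since the $v_j$ form a basis,
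$$M_1:=\sup_c\sum_{b\in\mathbb Z^3}e^{-\|c+\sum_jb_jv_j\|_{\Theta'}}<\infty.$$
Therefore
$$\mathbb E_Q\big[e^{-\|y+S_t\|_{\Theta'}}\big]\le M_1\,\mathbb E_Q\Big[\prod_j(1+N_j)^{-1/2}\Big]\le\frac{M_1}3\sum_j\mathbb E_Q\big[(1+N_j)^{-3/2}\big].$$

Given the signals at any other dates, each signal has conditional probability at least $m/|X|$. Hence $N_j$ stochastically dominates $\mathrm{Bin}(k,(m/|X|)^2)$. By Hoeffding's inequality, the last expression is at most $M_2(1+k)^{-3/2}$, with $M_2$ depending only on $\mu$. Each $k$ arises from at most two values of $t$. Summing over $t$ and $\Theta'$ proves (10).

**Step 2: Exponential moments.** Let $L:=2eM_0$ and $\varepsilon_0:=1/(2(L+1))$. Condition on the signals up to any date $\tau$, and suppose that $\sum_{\tau\le t<T}\pi(Z_t)>L$. Let $\tau'$ be the first date with $\sum_{t=\tau}^{\tau'}\pi(Z_t)>L$. For $\tau\le t\le\tau'$,
$$\|Z_t-Z_\tau-(S_t-S_\tau)\|\le\varepsilon L\le1.$$
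As $\log\pi$ is 1-Lipschitz, it follows that $e\sum_{t=\tau}^T\pi(Z_\tau+S_t-S_\tau)>L$. By (10) and Markov's inequality, this event has conditional probability at most $1/2$.

Apply this bound at $\tau=0$, and then at the first date $\tau$ at which $\sum_{t<\tau}\pi(Z_t)$ exceeds $j(L+1)$, for $j=1,2,\ldots$. The overshoot is at most 1, so induction gives $Q[N>j(L+1)]\le2^{-j}$. With $c:=e^{\varepsilon(L+1)}\le\sqrt e<2$,
$$\mathbb E_Q[e^{\varepsilon N}]\le\sum_{j\ge1}2^{-j}c^j=\frac c{2-c}\le1+M\varepsilon,$$
where $M$ depends only on $L$. □

### A.8 Proof of Proposition 2

**Steering.** By (1) and the spanning hypothesis, 0 is interior to the convex hull of the $\ell(x)$. In a Euclidean norm $|\cdot|$ on $\mathcal B$, there is thus $c>0$ such that every unit vector has inner product at least $2c$ with some $\ell(x)$. Let $\varepsilon|v|\le c$. Whenever the belief is far enough from a target, some signal then reduces the distance by at least $c/2$.

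Hence there is $r$, independent of $b$ and of such $\varepsilon\ge0$, with the following property: from any compact set, suitable signals lead into any given ball of radius $r$ in a bounded number of steps. Let $D:=\{\|z\|\le r\}$.

The error at date $T$ is $\varepsilon Nv$, where now $N:=\sum_{t<T}b(Z_t)$. Steering back to $D$ repeatedly makes it unbounded.

**Part 2.** The spanning hypothesis implies Assumption 3, and $\pi$ is bounded away from zero on the support of $b$. So Theorem 4 applies.

**Part 1.** Draw signals from $\nu$. We first show that for every $\gamma>0$ there is $L$ such that, from any point of $D$, the belief returns to $D$ within $L$ steps with probability at least $1-\gamma$.

The unperturbed walk returns infinitely often to within distance 1 of its start, at times whose law does not depend on the start. By steering, each return offers a chance of entering $D$ in bounded time, and this chance is bounded below over any compact set of starts. So the walk's hitting time of $D$ is tight, uniformly on compact sets of starts.

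The agent's belief follows that walk until it reaches the support of $b$, which contains $D$. Its hitting time of the support is therefore also uniformly tight. From the support, a steering attempt enters $D$ with probability bounded below, and a failed attempt ends in a fixed compact set. Repeating attempts gives the required $L$.

Let $A$ have one act for each state, which pays $-1$ in that state and 0 elsewhere. Then $R^*_T=\sum_h\min_\theta q^h_\theta\le\rho^T$. Let $\theta$ minimize $v_\theta$, so that $\beta:=\varepsilon(\alpha\cdot v-v_\theta)>0$. Choose a ball $O$ of radius $r$ on which $\theta$ is the unique least likely state. At beliefs in $O$, the agent loses 1 in state $\theta$. Since $\ell(h)=Z_T-z-\varepsilon Nv$, (1) gives
$$R_T/R^*_T\ge c_1\,\mathbb E_\nu\big[e^{\beta N}\mathbf 1\{Z_T\in O\}\big]$$
for some $c_1>0$ independent of $T$.

Choose $\gamma$ with $(1-\gamma)e^\beta>1$. There are $c_2>0$ and $L'$ such that, for every $j\ge1$, the following has probability at least $c_2(1-\gamma)^j$: the belief enters $D$, returns to it $j$ times, and then enters $O$, all by date $jL+L'$. Hence for some $T\in[j,\,jL+L']$,
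$$\frac{R_T}{R^*_T}\ge\frac{c_1c_2\big((1-\gamma)e^\beta\big)^j}{jL+L'}.$$
Letting $j\to\infty$ proves part 1. □
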